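# Learning to Coordinate by Sharing One Parameter: An Exponential Separation and Tight Communication Bounds for Coordinated Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy sharing is widely used in cooperative multi-agent reinforcement learning (MARL), but theory says little about how much it can help. The coordinated actor-critic (CAC) algorithm of Zeng, Chen, Garcia and Hong shares part of each policy over a time-varying network. Its stationarity guarantee has the same rate whether or not anything is shared. We show that the two cases can be exponentially far apart when the goal is a good policy.

We construct a game with two identical agents, a common reward, $2n$ states and four actions per agent. If the agents share a single scalar, CAC learns a near-optimal policy from $\Theta(n)$ samples. If they do not, it needs $e^{\Theta(n)}$ samples. The lower bound holds for every batch size and every non-increasing stepsize sequence bounded by a small constant. We also determine the intermediate regime: averaging the scalar once every $B\le e^{cn}$ iterations costs $\Theta(nB/\log(2+B))$ samples. The same bounds hold for tabular softmax policies with an exact critic. To our knowledge, this is the first proof that policy sharing can save a super-polynomial number of samples.

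## 1 Introduction

In cooperative MARL, several agents act in one environment and maximize a team objective. Zeng et al. [1] proposed CAC, which splits each policy into a *shared* part, averaged with the neighbors, and a *personalized* part, kept local. They proved an $\mathcal O(T^{-2/5})$ stationarity rate, up to approximation and sampling errors. They obtained the same rate for CAC-NPS, the variant with no policy sharing. Their experiments suggest something stronger, namely that sharing makes efficient equilibria more likely.

This gap raises two questions. How much can sharing improve the sample complexity of finding a good policy? How far can the connectivity assumption of [1] be relaxed before that improvement disappears?

**Related Works.** Decentralized actor-critic was introduced in [2]. The $\mathcal O(\epsilon^{-5/2})$ sample complexity of [1] has been improved to $\widetilde{\mathcal O}(\epsilon^{-2})$ with mini-batches [3] and with a single timescale [4]. Lower bounds for stationarity are known in a black-box feedback model [5]. In federated actor-critic, a shared critic representation gives a speedup linear in the number of agents [6]. These results are polynomial and do not say which stationary point is reached.

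A second line of work asks what a shared policy can represent. Sharing can exclude every good policy [7, 8], while in homogeneous Markov games it excludes nothing of value [9]. The authors of [9] leave open the finite-time behavior of their method with and without actor consensus. Experiments in [10] found that sharing can improve final returns.

The closest work is that of Emmons et al. [11]. They showed that in non-degenerate symmetric teams, a mixed local optimum among symmetric profiles is unstable to asymmetric deviations. Our construction uses this instability. It also uses the classical ideas that noise drives a stochastic approximation away from an unstable point [12], and that the escape time is logarithmic in the noise level [13]. Exponential lower bounds for softmax policy gradient are known for one agent with exact gradients [14]. Our mechanism is different: exact gradients solve our game in $\mathcal O(n)$ iterations.

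**Our Contributions.** For an explicit family of games and any fixed small accuracy, we determine the sample complexity of CAC with optimally chosen stepsizes.

| What the agents share | Samples needed |
|---|---|
| nothing | $e^{\Theta(n)}$ |
| one scalar, at every iteration | $\Theta(n)$ |
| one scalar, every $B\le e^{cn}$ iterations | $\Theta(nB/\log(2+B))$ |

The lower bound covers adaptive communication schedules. It also shows that, without sharing, a constant stepsize that is not exponentially small leaves the team suboptimal forever with high probability. In a variant of the game, partial sharing succeeds while both extremes fail. The proofs are self-contained.

## 2 Preliminaries

We use the model of [1] with two agents and a common reward. Both agents observe the state $s$. Agent $i$ draws $a_i\sim\pi_i(\cdot\mid s,\theta_i)$, independently of the other. They receive $r(s,\boldsymbol a)\in[-1,1]$, and the state moves to $s'\sim\mathcal P(\cdot\mid s,\boldsymbol a)$. For $\boldsymbol\theta=(\theta_1,\theta_2)$ and a discount factor $\gamma\in(0,1)$, let

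$$J(\boldsymbol\theta)=\mathbb E\sum_{t\ge0}\gamma^t r(s_t,\boldsymbol a_t),\qquad F(\boldsymbol\theta)=J(\boldsymbol\theta)/J^*,$$

where $J^*$ is the optimal value over all joint policies. It is positive in our examples. We write $\mu_{\boldsymbol\theta}$ for the stationary state distribution. A *sharing pattern* splits the coordinates of $\theta_i$ into a shared part $\theta_i^s$ and a personalized part $\theta_i^p$.

## 3 The Proposed Construction

### 3.1 The Proposed Game

A state of the game $M_n$ is a pair $s=(k,\xi)$, with a *task* $k\in\{1,\dots,n\}$ and a sign $\xi\in\{\pm1\}$. The initial state and every next state are uniform, whatever the agents do. An action $a_i=(u_i,v_i)\in\{\pm1\}^2$ consists of a *role* $u_i$ and a *move* $v_i$. With $\bar v=(v_1+v_2)/2$, the reward is

$$
r(s,\boldsymbol a)=
\begin{cases}
\bar v, & u_1=u_2=+1,\\
\bar v/4, & u_1=u_2=-1,\\
\dfrac12-\dfrac{\bar v}{16}+\dfrac{\xi(u_1-u_2)}{16}, & u_1\ne u_2.
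\end{cases}\tag{1}
$$

Agent $i$ has one role parameter $x_i$ and one *skill* parameter $z_{i,k}$ for each task:

$$\pi_i(u,v\mid k,\xi)=\frac{e^{ux_i}}{2\cosh x_i}\cdot\frac{e^{vz_{i,k}}}{2\cosh z_{i,k}}.\tag{2}$$

The agents are identical, since exchanging them and negating $\xi$ leaves the game unchanged. The unique optimal joint action has all four entries equal to $+1$ and earns $1$. It is approached by policies of the form (2) under every sharing pattern. Opposite roles with $v_1=v_2=-1$ form a strict Nash equilibrium with mean reward $9/16$.

With tabular critic features, $M_n$ satisfies Assumptions 3–6 of [1] and has no approximation error. The stationary and discounted state distributions are both uniform. There is therefore no sampling mismatch, and every state is always explored.

The intuition is as follows. While the skills are poor, the team does better with opposite roles. Sampling noise separates $x_1$ from $x_2$, and the gradient amplifies the difference exponentially. The skills move $n$ times more slowly, and they improve only while the roles often agree. Averaging $x_1$ and $x_2$ keeps the agents together until the skills are learned.

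### 3.2 The Algorithm

All runs start from the uniform policy $\boldsymbol\theta_0=0$. Iteration $t$ of CAC has three steps.

1. **Data sampling.** Draw $s\sim\mu_{\boldsymbol\theta_t}$, $\boldsymbol a\sim\pi_{\boldsymbol\theta_t}(\cdot\mid s)$ and $s'\sim\mathcal P(\cdot\mid s,\boldsymbol a)$. Set $\widehat\delta=r(s,\boldsymbol a)+\gamma\widehat V_t(s')-\widehat V_t(s)$.
2. **Consensus.** Set $\widetilde\theta^s_{i,t}=(1-w_t)\theta^s_{i,t}+w_t\theta^s_{3-i,t}$ and $\widetilde\theta^p_{i,t}=\theta^p_{i,t}$.
3. **Policy optimization.** Set $\theta_{i,t+1}=\widetilde\theta_{i,t}+\alpha_t\widehat\delta\,\nabla_{\theta_i}\log\pi_i(a_i\mid s,\theta_{i,t})$, and update the critic $\widehat V$.

We also allow the direction in step 3 to be averaged over $b$ independent samples, so that $T$ iterations use $bT$ samples.

The algorithm in [1] fits a model of the team reward because local rewards may differ. Here the team reward is observed directly. For $b=1$, the steps above are Algorithm 1 of [1] with the reward model initialized at its exact value, where it then stays.

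Let $\mathcal F_t$ denote the history before the actor's samples of iteration $t$ are drawn.

**Assumption 1 (Network).** The weight $w_t$ is $\mathcal F_t$-measurable and lies in $[0,1-c_W]$ for a constant $c_W\in(0,1/2]$.

This allows every weight matrix permitted in [1] and requires no connectivity. A *round* is an iteration at which $x$ is shared and $w_t\ne0$. If $x$ is personalized there are no rounds, whatever else is exchanged.

We write $\mathrm{CAC}(B)$ for the following federated instance. Only $x$ is shared, $b=1$, and $w_t=1/2$ if $B$ divides $t+1$, with $w_t=0$ otherwise. The case $B=\infty$ is CAC-NPS.

## 4 Theoretical Results

We first state the conditions on the critic and the stepsizes, and then the lower and upper bounds.

**Assumption 2 (Critic).** Both agents use the same $\mathcal F_t$-measurable function $\widehat V_t$, and $\|\widehat V_t\|_\infty\le V_{\max}$.

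The TD critics of [1] satisfy this assumption when initialized equally, because they see the same data. With tabular features, zero initialization and any critic stepsizes in $[0,1]$, one can take $V_{\max}=1/(1-\gamma)$. The exact critic satisfies the same bound.

**Assumption 3 (Stepsizes).** Each $\alpha_t$ is $\mathcal F_t$-measurable, and $\bar\alpha\ge\alpha_0\ge\alpha_1\ge\dots>0$.

Throughout, $\bar\alpha$, $c$ and $C$ are positive constants that depend only on $V_{\max}$ and $c_W$. The constant $\bar\alpha$ is sufficiently small, and $c,C$ may change from line to line. The stepsizes of [1] satisfy Assumption 3 once $T$ exceeds a constant.

Our first result limits what can be learned with few rounds. Its proof is in Appendix C.

**Proposition 1.** *Run CAC on $M_n$ under Assumptions 1–3, with any sharing pattern and any batch size $b$.*

*(i) If, almost surely, at most $R$ of the first $T$ iterations are rounds, then*

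$$\mathbb P\Big(\max_{t\le T}F(\boldsymbol\theta_t)>\frac9{16}\Big)\le\frac{C(R+1)}{n}\log\Big(2+\frac{bT}{R+1}\Big).$$

*(ii) If there are no rounds and $\alpha_t\equiv\alpha$, then*

$$\mathbb P\Big(\sup_{t\ge0}F(\boldsymbol\theta_t)>\frac9{16}\Big)\le\frac Cn\log\frac b\alpha .$$

With $R=0$, part (i) says that $e^{\Omega(n)}$ samples are needed before any iterate beats the inefficient equilibrium with constant probability. This remains true if all $n$ skill parameters are shared. Part (ii) says that running longer does not help unless $\alpha/b$ is exponentially small.

The matching upper bound is proved in Appendix D.

**Proposition 2.** *Run $\mathrm{CAC}(B)$ on $M_n$ under Assumption 2, with $1\le B\le\infty$ and a constant stepsize $\alpha\le\bar\alpha$. Then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\big[(1-F(\boldsymbol\theta_t))^2\big]\le C\Big(\frac{n}{\alpha T}+\alpha\,e^{C\alpha\min\{B,T\}}\Big).$$

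The second term measures the disagreement created by noise. With exact gradients, $x_1=x_2$ at all times, and the same proof gives the bound without that term and without communication. The exponential cost of CAC-NPS is thus caused by sampling.

We now combine the two propositions. For $\epsilon\in(0,1/4]$, let $T_\epsilon(B)$ be the least $T$ for which $\mathrm{CAC}(B)$, with some stepsizes satisfying Assumption 3, achieves

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,J(\boldsymbol\theta_t)\ge(1-\epsilon)J^*.$$

**Theorem 1 (Sample complexity of CAC).** *Under Assumption 2, there are constants $c_0,C>0$ such that the following hold on $M_n$. If $\log(2+B)\le c_0n$, then*

$$c_0\,\frac{nB}{\log(2+B)}\;\le\;T_\epsilon(B)\;\le\;\frac{C}{\epsilon^4}\cdot\frac{nB}{\log(2+B)}.$$

*For every larger $B$, including $B=\infty$,*

$$e^{c_0n}-2\;\le\;T_\epsilon(B)\;\le\;e^{Cn/\epsilon^2}.$$

The proof is in Appendix E. Three remarks follow, with $\epsilon$ fixed.

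First, the bounded communication period assumed in [1] is exactly what the linear rate requires, even for identical agents. By Proposition 1, any schedule needs $\Omega(n)$ rounds to succeed with $\mathcal O(n)$ samples. It needs $\Omega(n/\log n)$ rounds to succeed with polynomially many samples. The choices $B=1$ and $B=n$ attain these two bounds.

Second, no learner improves on the linear rate. Replace $\bar v$ in (1) by $\ell_k\bar v$, with hidden independent uniform signs $\ell_k$. For CAC this only relabels the moves. After at most $n/4$ sampled rewards, any learner knows nothing about three quarters of the signs. Its expected reward on those tasks is at most $5/8$, so its expected reward overall is at most $23/32<3/4$.

Third, the exponential lower bound concerns the CAC update and is not information-theoretic. In particular, it uses the fact that CAC has one stepsize for all coordinates. It does not cover a method that slows $x$ by a factor of order $n$. It is also consistent with [1, 3, 4], because the gradient is small near the inefficient equilibrium.

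A small change in the game shows that *partial* sharing can be necessary.

**Corollary 1 (Partial sharing against both extremes).** *Use $\bar v=(v_1-v_2)/2$ in (1). Then Theorem 1 holds unchanged: sharing only $x$ at every iteration takes $\Theta(n)$ samples, and sharing nothing takes $e^{\Theta(n)}$. Moreover, $F(\boldsymbol\theta)\le9/16$ whenever $\|\theta_1-\theta_2\|^2\le n/4$. No policy close to full consensus is near-optimal.*

The separation also does not depend on the form (2) of the policy. Appendix F proves the following.

**Corollary 2 (Tabular policies).** *For each $\gamma\in(0,1)$ there is a symmetric two-agent game with $n+3$ states and two actions per agent on which Proposition 1(i), Proposition 2 and Theorem 1 hold for tabular softmax policies with the exact critic. The scalar $x$ is the logit of one state, and the constants may depend on $\gamma$.*

## 5 Conclusion

Sharing one policy parameter can reduce the sample complexity of actor-critic from exponential to linear, in a game where it does not change the best attainable value. The gain comes from suppressing a specialization that noise would otherwise trigger too early. On our games, a communication period $B$ costs a factor of order $B/\log(2+B)$, until the cost becomes exponential. Whether a similar separation holds for natural policy gradient remains open.

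## Appendix A: Auxiliary Lemmas

We write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$ and omit the index $t$ in one-step estimates. The constant $\bar\alpha$ is chosen after all other constants. Drift inequalities are summed only up to bounded stopping times, so optional stopping always applies.

Let $j=(i,k)$ range over the $2n$ skill coordinates, and set

$$y_i=\tanh x_i,\quad S=x_1+x_2,\quad D=x_1-x_2,\quad \nu_j=\tanh z_j,\quad \nu=\frac1{2n}\sum_j\nu_j .$$

With $Z=2\cosh S+2\cosh D$, the role pairs $(+,+)$ and $(-,-)$ have probabilities $p_\pm=e^{\pm S}/Z$. The two mismatched pairs have probabilities $e^{\pm D}/Z$. Define

$$m=p_++p_-=\frac{\cosh S}{\cosh S+\cosh D}=\frac{1+y_1y_2}2,\qquad q=m(1-m),\qquad \chi(D)=\cosh D-1.$$

These formulas give

$$1-y_i^2\le4q,\qquad m\le2q\cosh S,\qquad q\cosh S\le\cosh D,\qquad \chi(D)\le\sinh D\tanh D\le2\chi(D).\tag{3}$$

If $|D|\le1$ then $m\ge1/3$. If $|D|>1$ then $\chi(D)\ge1/2$.

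Let $g_i$ and $h_j$ be the components of the actor direction along $x_i$ and $z_j$. Put $X=g_1+g_2$, $Y=g_1-g_2$ and $D_t'=D_t+\alpha_tY_t$. Then

$$S_{t+1}=S_t+\alpha_tX_t,\qquad D_{t+1}=\begin{cases}(1-2w_t)D_t+\alpha_tY_t&\text{in a round},\\ D_t'&\text{otherwise.}\end{cases}\tag{4}$$

The first lemma collects everything that the later proofs use about the game.

**Lemma 1.** *On $M_n$ the following hold.*

- *(a) $|g_1|+|g_2|+\sum_j|h_j|\le C$, $\ \mathbb E_t|g_i|\le C(1-y_i^2)$ and $\mathbb E_t|h_j|\le C(1-\nu_j^2)/n$. Hence the first and second absolute moments of $X$ and $Y$ are at most $Cq$.*
- *(b) $\mathbb E_tY=\kappa q\tanh D$, where $|\kappa|\le C$.*
- *(c) If $\nu\le1/4$, then $\kappa\ge c$ and $\sinh S\cdot\mathbb E_tX\le q(C-c\cosh S)$.*
- *(d) If $\nu\ge3/4$, then $\mathbb E_tX\ge cq$.*
- *(e) $\mathbb E_th_j+c\,\mathbb E_t|h_j|\le Cm^2/n$.*
- *(f) If $|D|\le1$, then $\mathbb E_th_j\ge c(1-\nu_j^2)/n$, and a single sample satisfies $\mathbb E_tY^2\ge cq$.*
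- *(g) $1-F\le(1-\nu)+2(1-p_+)$. If $\nu\le1/4$, then $F\le9/16$.*

The next lemma says that, while the skills are poor, disagreement grows steadily on a logarithmic scale. This holds even from exact consensus. For $\lambda>0$ let

$$\Gamma_\lambda(D)=\log\big(1+\chi(D)/\lambda\big).$$

**Lemma 2.** *There is a constant $K\ge1$ such that, with $\lambda=K\alpha/b$,*

$$\mathbb E_t\Gamma_\lambda(D')-\Gamma_\lambda(D)\ge c\alpha q\qquad\text{whenever }\nu\le1/4.$$

Let $\tau=\min\{t:\nu_t>1/4\}$. Before $\tau$, each round provides only a logarithmic amount of experience with matched roles.

**Lemma 3.** *In the setting of Proposition 1(i),*

$$\mathbb E\sum_{t<\tau\wedge T}\alpha_tm_t\le C(R+1)\log\Big(2+\frac{bT}{R+1}\Big).$$

Finally, skills improve only through such experience. Let

$$L(z)=-\sum_j\log(1-\tanh z_j),\qquad \Phi(z)=\log\big(1+e^{L(z)}\big).$$

**Lemma 4.** *For every sharing pattern, $\mathbb E_t\Phi(z_{t+1})\le\Phi(z_t)+C\alpha_tm_t^2$.*

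## Appendix B: Proofs of Lemmas 1–4

### B.1 Proof of Lemma 1

By linearity and the triangle inequality, it suffices to treat $b=1$. Then $g_i=\widehat\delta(u_i-y_i)$. Also $h_{(i,k)}=\widehat\delta(v_i-\nu_{(i,k)})$ if task $k$ is drawn, and $h_{(i,k)}=0$ otherwise. A random sign $u$ with mean $y$ satisfies $\mathbb E|u-y|=1-y^2$. Since $|\widehat\delta|\le1+2V_{\max}$, part (a) follows, using (3).

The $\xi$-term of (1) has mean zero, so

$$F=p_+\nu+p_-\frac\nu4+(1-m)r_0,\qquad r_0=\frac12-\frac\nu{16}.\tag{5}$$

This is a convex combination of $\nu$, $\nu/4$ and $r_0$, all of which lie in $[-1,1]$. This gives (g).

The next state is independent of the action, and the score has mean zero given $s$. The critic therefore does not affect the mean direction, which equals $\nabla F$.

Put $A_+=r_0-\nu$ and $A_-=r_0-\nu/4$, so that $F=r_0-(A_+e^S+A_-e^{-S})/Z$. Differentiating and using $q=4\cosh S\cosh D/Z^2$ gives

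$$\mathbb E_tY=2\partial_DF=\frac{A_+e^S+A_-e^{-S}}{\cosh S}\,q\tanh D,\tag{6}$$

$$\mathbb E_tX=2\partial_SF=\frac{q}{\cosh S}\Big[A_-(e^{-S}+\operatorname{sech}D)-A_+(e^S+\operatorname{sech}D)\Big].\tag{7}$$

The coefficients satisfy

$$|A_\pm|\le2;\qquad A_+,A_-\ge\tfrac16\ \text{ if }\nu\le\tfrac14;\qquad -A_+,A_-\ge\tfrac16\ \text{ if }\nu\ge\tfrac34.\tag{8}$$

This proves (b), (d) and the first claim of (c). If $\nu\le1/4$ and $S\ge0$, then

$$\sinh S\cdot\mathbb E_tX\le q\tanh S\,(4-e^S/6)\le q\,(5-\tfrac16\cosh S),$$

because $e^S\tanh S\ge\cosh S-1$. The case $S\le0$ is symmetric, which completes (c).

Next, (5) gives $\mathbb E_th_j=(1-\nu_j^2)G/(2n)$, where

$$G=p_++\frac{p_-}4-\frac{1-m}{16}\in\Big[\frac{5m-1}{16},\frac{17m-1}{16}\Big].$$

By (a) we can choose $c$ so that $c\,\mathbb E_t|h_j|\le(1-\nu_j^2)/(64n)$. Then (e) follows from $34m-1\le289m^2$. If $|D|\le1$, then $G\ge1/24$, which is the first claim of (f).

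For the second claim, condition on $(s,s',v_1,v_2)$, which is independent of the roles. The two mismatched role pairs give values of $\widehat\delta$ that differ by $1/4$, so one of them has $|\widehat\delta|\ge1/8$. Each pair has probability at least $(1-m)/(1+e^2)\ge q/9$. On either pair $|Y|\ge|\widehat\delta|$, since $|y_1-y_2|\le|D|\le1$. Hence $\mathbb E_tY^2\ge q/576$. ∎

### B.2 Proof of Lemma 2

Write $\Gamma=\Gamma_\lambda$ and take $\bar\alpha$ small enough that $\lambda\le1/2$. Differentiation gives

$$\Gamma'=\frac{\sinh}{\lambda+\chi},\qquad \Gamma''=\frac{\lambda+\lambda\chi-\chi}{(\lambda+\chi)^2},\qquad \Gamma'''=\Gamma'\Big(1-\frac{3\cosh}{\lambda+\chi}+2(\Gamma')^2\Big).$$

Since $(\Gamma')^2\le2/\lambda$ and $\cosh/(\lambda+\chi)\le1/\lambda$, we have $|\Gamma'''|\le C\lambda^{-3/2}$ everywhere.

By symmetry assume $D\ge0$. Split the update as $D'=\bar D+\Xi$, where

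$$\bar D=D+\alpha\kappa q\tanh D,\qquad \Xi=\alpha(Y-\mathbb E_tY).$$

Set $\vartheta=\chi(\bar D)/(\lambda+\chi(\bar D))\in[0,1)$.

**Step 1: the mean.** We have $D\le\bar D\le D+\min\{D,1\}$, and so $\chi(\bar D)\le C\chi(D)$. Using $\log x\ge1-1/x$, the convexity of $\chi$, (3) and Lemma 1(c),

$$\Gamma(\bar D)-\Gamma(D)\ge\frac{\chi(\bar D)-\chi(D)}{\lambda+\chi(\bar D)}\ge\frac{\alpha\kappa q\,\chi(D)}{\lambda+\chi(\bar D)}\ge c_1\alpha q\vartheta .$$

The constant $c_1$ does not depend on $K$.

**Step 2: the noise.** Let $\sigma^2$ be the conditional variance of $Y$ for a single sample. By Lemma 1(a), $\sigma^2\le C_1q$. The $b$ samples are independent and bounded, so

$$\mathbb E_t\Xi^2=\frac{\alpha^2\sigma^2}b,\qquad \mathbb E_t\Xi^4\le\alpha^4\Big(\frac{3\sigma^4}{b^2}+\frac{C\sigma^2}{b^3}\Big)\le\frac{C\alpha^4q}{b^2}.$$

By Cauchy–Schwarz, $\mathbb E_t|\Xi|^3\le C\alpha^3q\,b^{-3/2}$. Moreover $\Gamma''(\bar D)\ge(1-2\vartheta)(1-\vartheta)/\lambda$. Taylor expansion at $\bar D$, together with Step 1, yields

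$$\mathbb E_t\Gamma(D')-\Gamma(D)\ge\alpha\Big[c_1q\vartheta+\frac{\sigma^2}{2K}(1-2\vartheta)(1-\vartheta)\Big]-C\alpha^{3/2}q.\tag{9}$$

**Step 3: two cases.** Fix $K=\max\{1,C_1/c_1\}$. We always have $(1-2\vartheta)(1-\vartheta)\ge-1/8$. So if $\vartheta\ge1/4$, the bracket in (9) is at least $c_1q/8$.

If $\vartheta<1/4$, then $D^2\le2\chi(\bar D)\le K\alpha$. Lemma 1(b,f) then gives $\sigma^2\ge cq-CD^2q\ge cq/2$, and the bracket is at least $3\sigma^2/(16K)$.

In both cases the last term of (9) is absorbed when $\bar\alpha$ is small. ∎

### B.3 Proof of Lemma 3

Let $\underline\alpha=(R+1)/T$ and $\tau'=\tau\wedge T\wedge\min\{t:\alpha_t<\underline\alpha\}$. The stepsizes are non-increasing, so iterations with $\tau'\le t<\tau\wedge T$ contribute at most $R+1$. All sums below run over $t<\tau'$.

**Step 1: reduction from $m$ to $q$.** By (4), Taylor expansion and Lemma 1(a,c),

$$\mathbb E_t\cosh S_{t+1}-\cosh S\le\alpha\sinh S\cdot\mathbb E_tX+C\alpha^2q\cosh S\le\alpha q(C-c\cosh S).$$

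Sum this inequality and use $\cosh S_{\tau'}\ge1=\cosh S_0$. With (3), we obtain

$$\mathbb E\sum\alpha_tm_t\le2\,\mathbb E\sum\alpha_tq_t\cosh S_t\le C\,\mathbb E\sum\alpha_tq_t.\tag{10}$$

**Step 2: the total disagreement removed by rounds.** Define

$$H_t=\cosh S_t\cosh D_t=\tfrac12(\cosh2x_{1,t}+\cosh2x_{2,t}),\qquad H_t'=\cosh S_{t+1}\cosh D_t'.$$

Thus $H_t'$ is the value of $H$ after a step without consensus. Since $(1-y_i^2)\cosh2x_i\le2$, Lemma 1(a) gives

$$\mathbb E_t|H_t'-H_t|\le C\alpha\sum_i\cosh(2x_i)\,\mathbb E_t|g_i|\le C\alpha .$$

We claim that also $\mathbb E_t(H_{t+1}-H_t')_+\le C\alpha$. Only rounds need to be checked.

Suppose $D_t>1$. Then $D_{t+1}\le D_t'$. As $\alpha|Y|\le c_W$, we also have $-D_{t+1}\le(1-2c_W)D_t+\alpha|Y|\le D_t'$. Hence $H_{t+1}\le H_t'$. The case $D_t<-1$ is symmetric.

Suppose $|D_t|\le1$. Then $|D_{t+1}|\le|D_t'|+2\alpha|Y|$, so $H_{t+1}-H_t'\le C\alpha|Y|\cosh S_t$. By Lemma 1(a) and (3), the right side has mean at most $C\alpha q\cosh S_t\le C\alpha$. This proves the claim.

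Put $\Delta_t=(H_t'-H_{t+1})_+$, which vanishes outside rounds. Sum the identity

$$H_{t+1}-H_t+\Delta_t=(H_t'-H_t)+(H_{t+1}-H_t')_+.$$

Since $H_0=1$, this gives

$$\mathbb E\Big[H_{\tau'}+\sum\Delta_t\Big]\le CT.\tag{11}$$

**Step 3: the logarithmic potential.** Let $\Gamma_t$ denote $\Gamma_\lambda$ with $\lambda=K\alpha_t/b$, and put $\underline\lambda=K\underline\alpha/b$. Lemma 2 gives

$$c\,\mathbb E\sum\alpha_tq_t\le\mathbb E\sum\big[\Gamma_t(D_{t+1})-\Gamma_t(D_t)\big]+\mathbb E\sum\big[\Gamma_t(D_t')-\Gamma_t(D_{t+1})\big].$$

We have $\Gamma_t\le\Gamma_{t+1}$ pointwise and $\Gamma_0(D_0)=0$. The first sum is therefore at most $\log(1+H_{\tau'}/\underline\lambda)$.

The second sum has at most $R$ nonzero terms. Each is at most $\log(1+\Delta_t/\underline\lambda)$, because $\chi(D_t')-\chi(D_{t+1})\le\Delta_t$.

Apply concavity to these $R+1$ logarithms, then Jensen's inequality and (11):

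$$c\,\mathbb E\sum\alpha_tq_t\le(R+1)\log\Big(1+\frac{CT}{(R+1)\underline\lambda}\Big)\le(R+1)\log\Big(1+\frac{CbT^2}{(R+1)^2}\Big).$$

The last logarithm is at most $C\log(2+bT/(R+1))$. Together with (10), this proves the lemma. ∎

### B.4 Proof of Lemma 4

Let $\widetilde z$ be the skill vector after the consensus step. It is $\mathcal F_t$-measurable. The function $-\log(1-\tanh z)$ has derivative $1+\tanh z$ and is convex. The mixing is doubly stochastic, so $\Phi(\widetilde z)\le\Phi(z_t)$.

Next,

$$\partial_j\Phi=\frac{e^L}{1+e^L}(1+\tanh z_j)\in(0,2),$$

and $\log\partial_j\Phi$ is $4$-Lipschitz in the $\ell_1$ norm. Since $\|h\|_1\le C$, each $\partial_j\Phi$ changes by a factor in $[1-C\alpha,1+C\alpha]$ along the segment from $\widetilde z$ to $z_{t+1}=\widetilde z+\alpha h$. Hence

$$\Phi(z_{t+1})-\Phi(\widetilde z)\le\alpha\sum_j\partial_j\Phi(\widetilde z)\,\big(h_j+C\alpha|h_j|\big).$$

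Take $\mathbb E_t$ and apply Lemma 1(e) to each of the $2n$ terms. ∎

## Appendix C: Proof of Proposition 1

By Lemma 1(g), $F(\boldsymbol\theta_t)\le9/16$ for $t<\tau$. We have $\Phi\ge0$, $\Phi(0)=\log2$ and $\Phi\ge L\ge2n\nu$. In particular $\Phi(z_\tau)\ge n/2$. Lemma 4 therefore gives

$$\frac n2\,\mathbb P(\tau\le T)\le\log2+C\,\mathbb E\sum_{t<\tau\wedge T}\alpha_tm_t^2.\tag{12}$$

Part (i) follows from $m^2\le m$ and Lemma 3.

For part (ii) we bound the sum in (12) uniformly in $T$. Now $D_{t+1}=D_t'$ for all $t$. The estimates below are for $t<\tau$, and sums run over $t<\tau\wedge T$.

**Step 1.** Let $\Psi=\cosh S/\cosh D$. Its second partial derivatives are at most $\Psi$ in absolute value, and $q\Psi=m^2$. Lemma 1(a–c) gives

$$
\begin{aligned}
\mathbb E_t\Psi_{t+1}-\Psi&\le\alpha\frac{\sinh S}{\cosh D}\,\mathbb E_tX-\alpha\kappa q\Psi\tanh^2D+C\alpha^2q\Psi\\
&\le C\alpha q\operatorname{sech}D-c\alpha m^2.
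\end{aligned}
$$

Since $\Psi\ge0$ and $\Psi_0=1$, we get

$$\mathbb E\sum\alpha m_t^2\le C+C\,\mathbb E\sum\alpha q_t\operatorname{sech}D_t.\tag{13}$$

**Step 2.** With $\lambda=K\alpha/b\le1/2$, define

$$\widetilde\Gamma(D)=\Gamma_\lambda(D)-\log\cosh D=\log\frac{1-(1-\lambda)\operatorname{sech}D}{\lambda}\in\Big[0,\log\frac1\lambda\Big].$$

We claim that its one-step drift is at least $c\alpha q\operatorname{sech}D$.

By Lemma 1(a,b), the drift of $\log\cosh D$ is at most $C\alpha q(D^2+\alpha)$. Lemma 2 thus proves the claim for $|D|\le d_0$, where $d_0>0$ is a small constant.

For $|D|>d_0$, use $\widetilde\Gamma'=(1-\lambda)\tanh/(\lambda+\chi)$. This gives $\widetilde\Gamma'(D)\tanh D\ge c\operatorname{sech}D$. It also gives $|\widetilde\Gamma''|\le C\operatorname{sech}$ outside $[-d_0/2,d_0/2]$. For small $\bar\alpha$ a single step cannot reach that interval. By Taylor expansion and Lemma 1(a–c), the drift is at least $(c-C\alpha)\alpha q\operatorname{sech}D$. This proves the claim.

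Summing the claim gives $\mathbb E\sum\alpha q_t\operatorname{sech}D_t\le C\log(b/\alpha)$. Substitute this into (13) and (12), and let $T\to\infty$. ∎

## Appendix D: Proof of Proposition 2

**Step 1: consensus error.** Outside rounds, Lemma 1(a,b) and (3) give

$$\mathbb E_t\chi(D_{t+1})-\chi(D)\le\alpha\kappa q\sinh D\tanh D+C\alpha^2\cosh D\le C\alpha\big(\chi(D)+\alpha\big).$$

So $\mathbb E\chi(D_t)+\alpha$ grows by a factor of at most $1+C\alpha$ per iteration. Initially $D_0=0$. After a round $D_{t+1}=\alpha Y_t$, so $\chi(D_{t+1})\le C\alpha^2\le\alpha$. Thus, for all $t\le T$,

$$\mathbb E\chi(D_t)\le\rho:=2\alpha e^{C\alpha\min\{B,T\}}.\tag{14}$$

**Step 2: skills.** Let $U=\sum_je^{-2z_j}$, so that $U_0=2n$. The skills are not mixed, and therefore

$$\mathbb E_tU_{t+1}-U\le\alpha\sum_je^{-2z_j}\big(-2\,\mathbb E_th_j+C\alpha\,\mathbb E_t|h_j|\big).$$

By Lemma 1(a,f), the term in parentheses is at most $-c(1-\nu_j^2)/n$ if $|D|\le1$. It is always at most $C(1-\nu_j^2)/n$. Now use $e^{-2z_j}(1-\nu_j^2)=(1-\nu_j)^2\le4$, Jensen's inequality and $\mathbf 1\{|D|>1\}\le2\chi(D)$:

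$$\mathbb E_tU_{t+1}-U\le-c\alpha(1-\nu)^2+C\alpha\chi(D).$$

Summing over $t$ and applying (14) gives

$$\frac1T\sum_{t<T}\mathbb E(1-\nu_t)^2\le C\Big(\frac n{\alpha T}+\rho\Big).\tag{15}$$

**Step 3: roles.** By (4) and Lemma 1(a),

$$\mathbb E_te^{-S_{t+1}}-e^{-S}\le e^{-S}\big(-\alpha\,\mathbb E_tX+C\alpha^2q\big).$$

If $\nu\ge3/4$, Lemma 1(d) bounds this by $-c\alpha qe^{-S}$. In every case it is at most $C\alpha qe^{-S}$, and $qe^{-S}\le2\cosh D$ by (3). Moreover,

$$\cosh D\cdot\mathbf 1\{\nu<3/4\}\le\chi(D)+16(1-\nu)^2.$$

The drift is therefore at most $-c\alpha qe^{-S}+C\alpha\big(\chi(D)+(1-\nu)^2\big)$. Summing and using (14) and (15) gives

$$\frac1T\sum_{t<T}\mathbb E\big[q_te^{-S_t}\big]\le C\Big(\frac n{\alpha T}+\rho\Big).\tag{16}$$

**Step 4: value.** If $|D|\le1$, Cauchy–Schwarz gives

$$(1-p_+)^2=\frac{(e^{-S}+2\cosh D)^2}{Z^2}\le\frac{12(1+e^{-2S})}{Z^2}\le6qe^{-S}.$$

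Hence $(1-p_+)^2\le6qe^{-S}+2\chi(D)$ for every $D$. By Lemma 1(g),

$$(1-F)^2\le C\big((1-\nu)^2+qe^{-S}+\chi(D)\big).$$

The proposition follows from (14)–(16). ∎

## Appendix E: Proofs of Theorem 1 and Corollary 1

**Lower bounds.** Suppose the time average of $\mathbb EF(\boldsymbol\theta_t)$ is at least $3/4$. Since $F\le1$, the event in Proposition 1(i) has probability at least $3/7$. With $R=\lfloor T/B\rfloor$, there is thus a constant $c_0>0$ such that

$$(R+1)\log\Big(2+\frac T{R+1}\Big)\ge2c_0n.\tag{17}$$

The left side is at most $(T/B+1)\log(2+B)$. If $\log(2+B)\le c_0n$, it follows that $T\ge c_0nB/\log(2+B)$.

For larger $B$, either $T\ge B>e^{c_0n}-2$, or $T<B$. In the second case $R=0$, and (17) gives $T\ge e^{2c_0n}-2$.

**Upper bounds.** Let $C_2\ge1$ be the constant of Proposition 2. By Jensen's inequality, it suffices to make the bound there at most $\epsilon^2$.

For finite $B$, take $\alpha=c\epsilon^2\log(2+B)/B$ with $c$ small. Then $\alpha\le\bar\alpha$ and

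$$\alpha e^{C_2\alpha B}\le c\epsilon^2\,\frac{\sqrt{2+B}\,\log(2+B)}B\le2c\epsilon^2\le\frac{\epsilon^2}{2C_2}.$$

Hence $T=\lceil2C_2n/(\alpha\epsilon^2)\rceil$ suffices.

For arbitrary $B$, take $\alpha=2C_2n/(\epsilon^2T)$. The bound in Proposition 2 is then at most

$$\frac{\epsilon^2}2+\frac{2C_2^2n}{\epsilon^2T}\,e^{2C_2^2n/\epsilon^2}.$$

For $T=\lfloor e^{Cn/\epsilon^2}\rfloor$ with $C$ large, this is at most $\epsilon^2$, and $\alpha\le\bar\alpha$. ∎

**Proof of Corollary 1.** When the skills are personalized, the relabeling $(v_2,z_2)\mapsto(-v_2,-z_2)$ turns a run on the modified game into a run on $M_n$. Theorem 1 therefore carries over. Formula (5) holds with

$$\nu=\frac1{2n}\sum_k(\tanh z_{1,k}-\tanh z_{2,k})\le\frac{\|\theta_1-\theta_2\|}{2\sqrt n}.$$

So $\|\theta_1-\theta_2\|^2\le n/4$ implies $\nu\le1/4$, and hence $F\le9/16$. ∎

## Appendix F: Detailed Analysis for Tabular Policies

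We prove Corollary 2. The states are a hub $\mathsf h$, the tasks $1,\dots,n$, and two outcome states $\mathsf o_0$ and $\mathsf o_{1/2}$. The game starts at the hub. In every state each agent chooses a sign, which we call $u_i$ at the hub and $v_i$ at a task.

The reward is $0$ at $\mathsf h$ and $\mathsf o_0$, is $1/2$ at $\mathsf o_{1/2}$, and is $\bar v=(v_1+v_2)/2$ at a task. Every state other than the hub leads back to the hub. The hub leads to itself with probability $1/2$. Otherwise it leads to:

- a uniform task, if $u_1=u_2=+1$;
- a uniform task with probability $1/4$ and $\mathsf o_0$ with probability $3/4$, if $u_1=u_2=-1$;
- $\mathsf o_{1/2}$, if $u_1\ne u_2$.

Each agent has one logit per state, and plays a sign $a$ with probability proportional to $e^{a\cdot\text{logit}}$. Call these logits $x_i$ at the hub and $z_{i,k}$ at task $k$. The logits at the outcome states affect nothing. The critic is the exact value function $V$ of the current policy.

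The Bellman equations give

$$V(\mathsf h)=\frac{\gamma F}{(1-\gamma)(2+\gamma)},$$

where $F$ is given by (5) with $r_0=1/2$. The optimal policy has $F=1$, so again $F=J/J^*$. With $G=p_++p_-/4\in[m/4,m]$, the stationary distribution satisfies $\mu_{\boldsymbol\theta}(\mathsf h)=2/3$ and $\mu_{\boldsymbol\theta}(k)=G/(3n)$.

We now verify Lemma 1, with $m$ in place of $m^2$ in (e). Parts (a) and (g) follow as before.

At the hub, the conditional mean of $\widehat\delta$ given the roles is $\gamma/2$ times $\nu$, $\nu/4$ or $1/2$, plus a term that does not depend on the roles. Hence $\mathbb E_tg_i=(\gamma/3)\,\partial F/\partial x_i$, and (6) and (7) hold up to the factor $\gamma/3$. The coefficients $A_+=1/2-\nu$ and $A_-=1/2-\nu/4$ satisfy (8). This gives (b)–(d).

At a task, $\widehat\delta$ equals $\bar v$ minus its mean. Therefore

$$\mathbb E_th_j=\frac{G(1-\nu_j^2)}{6n},\qquad \mathbb E_t|h_j|\le\frac{2G(1-\nu_j^2)}{3n}.$$

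This gives the modified (e) and the first claim of (f).

After a mismatch at the hub, the next state is $\mathsf h$ or $\mathsf o_{1/2}$ with equal probability, and

$$V(\mathsf o_{1/2})-V(\mathsf h)=\frac12-\frac{\gamma F}{2+\gamma}\ge\frac16.$$

One of these two transitions thus has $|\widehat\delta|\ge\gamma/12$. The event of sampling the hub, a mismatch and that transition has probability $(1-m)/3$. On this event $|Y|\ge|\widehat\delta|$ when $|D|\le1$. This gives the second claim of (f).

The proofs of Lemmas 2–4, Propositions 1 and 2, and Theorem 1 use the game only through Lemma 1. With the modified (e), Lemma 4 and (12) hold with $m$ in place of $m^2$. The square was needed only for Proposition 1(ii), so all the other conclusions carry over. ∎
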